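# RANDOM RELU NETWORKS ARE AS CHEAP TO BATCH AS LINEAR ONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask what it costs to evaluate a random deep ReLU network exactly on a batch of unrelated inputs. A linear network can be multiplied out, so a large batch pays for only one layer. For ReLU networks, such a saving is known when the batch is concentrated in few linear regions. We show that concentration is unnecessary. A Gaussian network of depth $L$ and width $d$ is evaluated on $B$ inputs in $\tilde O(Ld^3+Bd^2)$ operations with high probability, even when every input has a region of its own. With fast matrix multiplication the exponent equals that of a linear network, and we prove unconditionally that it is optimal. The algorithm works for every network, at a cost governed by a soft count of the units that are unstable on the batch. In a Gaussian network this count is $\tilde O(d)$, even at depths far beyond the width.

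## 1 INTRODUCTION

Running $B$ inputs through $L$ layers of width $d$ takes $\Theta(BLd^2)$ operations by the schoolbook method. Without rectifiers, one could multiply the weight matrices first and pay $O(Ld^3+Bd^2)$. The rectifiers prevent this by inserting an input-dependent mask between consecutive matrices.

Anonymous (2026) recovers the saving when many inputs have the same masks, that is, lie in the same linear region. A batch in $R$ regions costs $O(RLd^3+Bd^2+BLd)$ once its region labels are known. In a random network, distance certificates replace the labels if consecutive inputs are within about $1/(Ld)^3$ of each other. For a scattered batch, that paper's best exact method is one fast matrix product per layer.

Scattered batches really do occupy many regions. In a bias-free Gaussian network, two inputs at angle $\alpha$ share their first mask with probability $(1-\alpha/\pi)^d$. Polynomially many well-separated inputs therefore have $R=B$ with high probability. We ask whether such a batch must pay for every layer.

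It need not. The $B$ activation patterns are all different, but they differ on only $\tilde O(d)$ of the $(L-1)d$ hidden units. The other rectifiers act linearly on the whole batch and can be multiplied out. The algorithmic difficulty is to find the exceptional units, and to check that none was missed, without computing the other pre-activations.

### 1.1 Our Results

A Gaussian network has independent centered normal weights of variance $2/\text{fan-in}$, and biases that are zero or centered normal. We write $\omega(\beta)$ for the exponent of multiplying a $d\times d$ matrix by a $d\times d^\beta$ matrix, and $\omega=\omega(1)$. The statements here are informal, and each points to its precise form.

**Theorem 1.1** (Scattered batches amortize; informal version of Corollary A.5). *Fix $B$ nonzero inputs, with coordinates of bounded mean square if there are biases. With high probability, a Gaussian network is evaluated exactly on all of them in $\tilde O(Ld^3+Bd^2)$ operations, using only schoolbook multiplication.*

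This combines an algorithm with a structural theorem. They meet in the *instability* $\Phi$ of a network on a batch. A unit contributes $1$ to $\Phi$ if it changes sign on the batch. Otherwise it contributes the square of the relative variation of its pre-activation, capped at $1$.

**Theorem 1.2** (Instability governs the cost; informal version of Theorem 3.4). *For every network and batch, a randomized algorithm computes the exact outputs with high probability, at the cost of $\tilde O(L)$ square matrix products and $\tilde O(1+\Phi/d)$ batch-sized ones. It is given neither labels nor $\Phi$.*

Since $\Phi<Ld$ always, $1+\Phi/d$ acts as an effective depth. For random networks it is polylogarithmic.

**Theorem 1.3** (Gaussian networks are stable; informal version of Theorem A.1). *In the setting of Theorem 1.1, $\Phi=\tilde O(d)$ with high probability, for depths and batch sizes up to $\exp(d^{\Omega(1)})$.*

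With fast matrix multiplication, the resulting exponent cannot be improved.

**Theorem 1.4** (The average-case exponent; informal version of Theorem B.3). *Let $L=d^\gamma$ and $B=d^\beta$ with $\gamma,\beta>0$. For every distribution of such batches that has a density, the cost of exact evaluation through a Gaussian network is $d^{E+o(1)}$, where*

$$E=\max\{\gamma+\omega(\min(\beta,1)),\ \omega(\beta)\}. \tag{1}$$

*The lower bound is unconditional and allows branching, division and randomness.*

For example, take $L=d$ and $B=d^2$. The cost is $d^{\omega+1+o(1)}=O(d^{3.38})$. A layer-by-layer method spends $\Omega(d^4)$ on its rectifiers alone, whatever the value of $\omega$.

Table 1: Exact evaluation of a Gaussian network of uniform width, without labels. The last two rows take $L=d^\gamma$ and $B=d^\beta\ge d$.

| Setting | Anonymous (2026) | This paper |
|---|---|---|
| Scattered batch, schoolbook products | $O(BLd^2)$ | $\tilde O(Ld^3+Bd^2)$ |
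| Scattered batch, fast products | $L\,d^{\omega(\beta)+o(1)}$ | $L\,d^{\omega+o(1)}+d^{\omega(\beta)+o(1)}$ |
| Lower bound | one product, in the worst case | $L\,d^{\omega-o(1)}+d^{\omega(\beta)-o(1)}$, on average |

### 1.2 Our Techniques

**Freezing from a sample.** We run $\tilde O(d)$ random batch points through the whole network and freeze every unit that barely moves on them. When $\Phi\le d$, only $\tilde O(d)$ rectifiers remain, and the frozen network is correct on most of the batch. We repeat on the points left over. If this stalls, we cut the network in half and recurse.

**Checking by a sketch.** Testing each frozen unit would cost $\Omega(Ld)$ per input. Instead we consider the vector of relative changes of the frozen pre-activations. A wrong sign gives it a coordinate of size at least $1$, while on a typical point its squared norm is $O(\Phi)$. So $\tilde O(d)$ random signed sums distinguish the two cases. These sums are linear, and they are multiplied out together with the network.

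**Summing the collapse.** The angle between two inputs at layer $\ell$ of a Gaussian network is $\tilde O(1/\ell)$. That layer contributes $\tilde O(d/\ell)$ to $\Phi$, and the total is a harmonic sum. Past depth $d$, the bound depends on a finite-width drift of order $1/d$. Biases add a feedback between angles and norms, which we control by induction.

**A direct sum among the stable units.** Stable units also give the lower bound. On a long run of layers, a quarter of the units are active on the whole batch. The polynomial computed along a typical execution path therefore contains almost $L$ independent matrix products.

### 1.3 Other Related Work

The model and the evaluation problem come from Anonymous (2026), the closest earlier work. That paper leaves open whether the $L$ layer products amortize. For random networks, Theorem 1.4 shows that the exponent improves on layer-by-layer multiplication exactly when $\beta>1$.

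Removing stable units is an established idea in exact compression (Serra et al., 2020; 2021) and verification (Zhong et al., 2023). Those methods certify stability on an input domain by integer programming or bound propagation. We use the same elimination. Our contribution is to find and check the frozen units at a provably small cost, and to bound how many units remain. The sampling step follows Clarkson (1995). The check is a variant of CountSketch (Charikar et al., 2002), used in the spirit of Freivalds (1977).

The collapse of angles is also known. At infinite width, the kernel of Cho & Saul (2009) gives the rate $1/\ell$ (Hayou et al., 2019). Buchanan et al. (2021) and Matzberger & Prochno (2026) prove finite-width results when the width is large compared with the depth. Li & Nica (2024) obtain a diffusion limit at proportional depth. Jakub & Nica (2024) computed the one-step drift, including its $1/d$ term, and predicted exponential decay from it. Lemma A.2 is a uniform, truncated form of their expansion. The need to truncate, and the correlation between the changes of the two norms, also appear in Matzberger & Prochno (2026). We need a bound that holds at all layers at once, far past proportional depth and with biases, so we prove one.

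Saha et al. (2026) prove circuit lower bounds for transformers by extracting independent matrix products, and arXiv:2612.33089 extends such bounds from circuits to machines. Our lower bound follows that route. The additional step is to find the products inside the activation patterns of a typical instance.

### 1.4 Discussion

The saving comes from the degeneracy of deep networks at initialization. Theorem 1.2 applies to trained networks too, but we claim no bound on their instability. The results are asymptotic and concern exact arithmetic. We have not optimized the large polylogarithmic factors or studied rounding error.

One might hope to replace $\Phi$ by the number of units that actually change sign. Proposition B.4 shows that this would give a fast algorithm for orthogonal vectors.

### 1.5 Open Problems

**Adaptive batches.** Theorem 1.3 fixes the batch before the weights. How large can $\Phi$ be made by an adversary who sees them?

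**Deterministic checking.** Our check errs with small probability. Can the same cost be achieved by an algorithm that never returns a wrong output?

### 1.6 Paper Organization

Section 2 gives the definitions and Section 3 the algorithm. Appendix A bounds the instability of Gaussian networks. Appendix B proves the lower bounds.

## 2 PRELIMINARIES

### 2.1 The Computational Model

We charge one unit for each real operation $+,-,\times,\div$, each comparison, each output value and each uniform draw from a finite range. The weights are part of the input, so all preprocessing is charged. For a failure probability $\delta\in(0,1)$, put

$$\Lambda=\max\{8,\lceil\ln(BLd/\delta)\rceil\}.$$

The notation $\tilde O$ hides a fixed power of $\Lambda$.

Let $\mathrm{MM}(a,b,c)$ be the cost of multiplying an $a\times b$ matrix by a $b\times c$ matrix with a division-free circuit. We measure a batch-sized product by

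$$\mathrm{MM}^*(d,B)=\max_{1\le k\le d}\ (d/k)\,\mathrm{MM}(k,k,B).$$

**Lemma 2.1** (Batch-sized products). *Schoolbook multiplication gives $\mathrm{MM}^*(d,B)=O(Bd^2)$. For fixed $\beta>0$ and $B=\lceil d^\beta\rceil$, fast multiplication gives $\mathrm{MM}^*(d,B)\le d^{\omega(\beta)+o(1)}$.*

*Proof.* The first claim is immediate. For the second, cut the columns into blocks of $\lceil k^\beta\rceil$. For every $\varepsilon>0$ this gives $(d/k)\mathrm{MM}(k,k,B)=O_\varepsilon(dB\,k^{\omega(\beta)-\beta-1+\varepsilon})$. Since $\omega(\beta)\ge\beta+1$, the bound is largest at $k=d$. □

### 2.2 ReLU Networks and Their Instability

Let $\sigma(t)=\max(t,0)$, applied entrywise. A network $f$ computes

$$z_0=x,\qquad h_\ell=W_\ell z_{\ell-1}+b_\ell,\qquad z_\ell=\sigma(h_\ell)\ \ (\ell<L),\qquad f(x)=h_L.$$

All hidden layers have width $d$, and the input and output dimensions satisfy $d_0,d_L\le d$. There are $N=(L-1)d$ hidden units. We write $h_u(x)$ for the pre-activation of unit $u$, and call $u$ *active* at $x$ if $h_u(x)>0$. The *pattern* of $x$ records which units are active.

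**Definition 2.2** (Instability). Let $X=(x_1,\dots,x_B)$ be a batch and let $\lambda\in(0,\infty)^B$. If the numbers $h_u(x_i)$ are all positive or all negative, put

$$\mathrm{osc}_\lambda(u)=\max_{i,k}\ \ln\frac{h_u(x_i)/\lambda_i}{h_u(x_k)/\lambda_k}.$$

Otherwise put $\mathrm{osc}_\lambda(u)=\infty$. The *instability* of $f$ on $X$ is

$$\Phi(f,X)=\inf_\lambda\sum_{u\text{ hidden}}\min\{1,\mathrm{osc}_\lambda(u)^2\}.$$

A finite oscillation is Hilbert's projective distance between $\lambda$ and $(|h_u(x_i)|)_i$. The vector $\lambda$ discounts differences of overall scale between inputs. Removing inputs from the batch cannot increase $\Phi$.

**Definition 2.3** (Gaussian network). In a *Gaussian network* all parameters are independent, the entries of $W_\ell$ are $\mathcal N(0,2/\text{fan-in})$, and the biases are $\mathcal N(0,s^2)$ for some $s\ge0$. When $s=0$, a batch is *admissible* if its points are nonzero. When $s>0$, it is admissible if $\|x_i\|^2\le\Gamma s^2d_0$ for all $i$. Here $\Gamma$ is an arbitrary fixed constant.

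## 3 FREEZING AND CHECKING

This section makes no assumption on the weights. Its parameters are

$$\tau=\frac1{8\Lambda},\qquad K=\frac{80d}{\tau^2},\qquad p=\frac{\tau}{80d}.$$

### 3.1 The Frozen Network

Fix an input $y$, the *anchor*, and a set $U$ of hidden units that contains every unit with $h_u(y)=0$. The *frozen network* keeps the rectifiers in $U$. At each $u\notin U$ it replaces the rectifier by multiplication by $\mathbb 1(h_u(y)>0)$. We mark its quantities with a tilde. When $h_u(y)\ne0$, put

$$\rho_u(x)=h_u(x)/h_u(y),\qquad \tilde\rho_u(x)=\tilde h_u(x)/h_u(y).$$

**Lemma 3.1** (Frozen evaluation).

*(i) If $\rho_u(x)>0$ for all $u\notin U$, or if $\tilde\rho_u(x)>0$ for all $u\notin U$, then the two networks have the same pre-activations and output at $x$.*

*(ii) Let $|U|\le K$. The frozen outputs, together with any $K+1$ given linear forms in the $\tilde h_u$, are computed on up to $B$ inputs in $\tilde O(L\,\mathrm{MM}(d,d,d)+\mathrm{MM}^*(d,B))$ operations.*

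*Proof.* For (i), suppose the networks agree below layer $\ell$, so that $\tilde h_\ell(x)=h_\ell(x)$. Under either hypothesis, each frozen unit of this layer has the same sign at $x$ as at $y$. Hence $\tilde z_\ell(x)=z_\ell(x)$, and we conclude by induction.

For (ii), treat $1$, the coordinates of $x$, and $(\tilde z_u)_{u\in U}$ as $O(K)$ formal variables. Every $\tilde h_\ell$ is linear in them. The coefficient matrix of $\tilde z_\ell$ arises from that of $\tilde h_\ell$ by keeping each row, zeroing it, or replacing it by a coordinate vector. Multiplying by $W_{\ell+1}$ and adding the bias gives the coefficients of $\tilde h_{\ell+1}$. One more product per layer accumulates the coefficients of the given forms. The total is $O((K/d)^2L\,\mathrm{MM}(d,d,d))$.

Order $U$ by layer. The matrix $H$ of its pre-activations on the batch satisfies

$$H=H_0+T\sigma(H),$$

where $H_0$ is a known affine image of the inputs and $T$ is known and strictly lower triangular. Solve this by forward substitution in blocks of size $d$. Computing $H_0$ and applying the off-diagonal blocks costs $O((K/d)^2\mathrm{MM}(d,d,B))$.

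Within a diagonal block, solve the first half recursively, add its contribution to the second half, and solve the second half. Level $j$ of the recursion has at most $2^j$ products, each costing at most $\mathrm{MM}(k,k,B)$ with $k=\lceil d/2^{j+1}\rceil$. Each of the $O(\Lambda)$ levels thus costs $O(\mathrm{MM}^*(d,B))$. All the formal variables are now known, and $O((K/d)^2)$ further products give the outputs and the forms. □

### 3.2 Checking All Frozen Units at Once

A *sketch* is a matrix $S$ with $K$ rows and independent entries. Each entry equals $1$ with probability $p/2$, equals $-1$ with probability $p/2$, and is otherwise $0$.

**Lemma 3.2** (Sketch test). *Fix a vector $g$ of any dimension.*

*(i) If $\|g\|_\infty\ge1$, then $\Pr[\|Sg\|_\infty<1]\le e^{-4\Lambda}$.*

*(ii) If $\|g\|_\infty\le\tau$ and $\|g\|_2^2\le80d$, then $\Pr[\|Sg\|_\infty\ge1]\le1/8$.*

*Proof.* For (i), let $|g_u|\ge1$. Whatever the other entries of a row are, one of the two signs in position $u$ makes the row's value at least $1$ in magnitude. The probability is therefore at most $(1-p/2)^K\le e^{-4\Lambda}$.

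For (ii), each row's value is a sum of independent centered terms bounded by $\tau$, with total variance at most $80dp=\tau$. By Bernstein's inequality, its magnitude reaches $1$ with probability at most $2e^{-3/(8\tau)}=2e^{-3\Lambda}$. Finally, $2Ke^{-3\Lambda}\le10240\Lambda^2e^{-2\Lambda}\le1/8$, because $d\le e^\Lambda$ and $\Lambda\ge8$. □

The algorithm does not know the scales $\lambda$. It uses the pre-activation of a random *reference unit* $v$ in their place. Call $u$ *calm* at $x$ if

$$h_u(y)\ne0,\qquad \rho_v(x)>0,\qquad |\rho_u(x)/\rho_v(x)-1|\le\tau.$$

**Algorithm 1** ROUND: evaluate part of a nonempty batch $Y$

1. Take any $y\in Y$ and a uniformly random hidden unit $v$. Run $f$ on $y$. Stop if $h_v(y)=0$.
2. Sample $8K$ points of $Y$ uniformly with replacement, and run $f$ on them layer by layer.
3. Let $U$ be the set of units that fail to be calm at some sampled point. Stop if $|U|>K$.
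4. Draw a sketch $S$ with columns indexed by the units outside $U$.
5. For all $x\in Y$, use Lemma 3.1 to compute $\tilde f(x)$, $\tilde\rho_v(x)$ and $\varphi(x)=S\,(\tilde\rho_u(x)-\tilde\rho_v(x))_{u\notin U}$.
6. *Accept* $x$, with output $\tilde f(x)$, if $\|\varphi(x)\|_\infty<\tilde\rho_v(x)$.

Call an acceptance *false* if $\tilde\rho_u(x)\le0$ for some $u\notin U$. By Lemma 3.1(i), every other acceptance returns $f(x)$.

**Lemma 3.3** (One round). *For $|Y|\le B$, a round costs $\tilde O(L\,\mathrm{MM}(d,d,d)+\mathrm{MM}^*(d,B))$. Each point is falsely accepted with probability at most $e^{-4\Lambda}$. If $N>8d$ and $\Phi(f,Y)\le d$, then with probability at least $3/8$ the round accepts at least half of $Y$.*

*Proof. Cost.* Step 2 costs $O((K/d)L\,\mathrm{MM}(d,d,d))$, and drawing $S$ costs $O(KN)=\tilde O(Ld^2)$. Lemma 3.1 covers step 5.

*False acceptances.* Acceptance means that $\tilde\rho_v(x)>0$ and $\|Sg\|_\infty<1$, where $g_u=\tilde\rho_u(x)/\tilde\rho_v(x)-1$. The vector $g$ is determined before $S$ is drawn. If some $\tilde\rho_u(x)\le0$, then $\|g\|_\infty\ge1$, and Lemma 3.2(i) applies.

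*The reference unit.* Choose $\lambda$ so that the weights $w_u=\min\{1,\mathrm{osc}_\lambda(u)^2\}$ sum to at most $2d$. By Markov's inequality, $w_v\le8d/N<1$ with probability at least $3/4$. Fix such a $v$. Its pre-activation keeps a strict sign on $Y$.

Let $o_u$ be the oscillation of $u$ with respect to the scales $(|h_v(x)|)_{x\in Y}$. Then $o_u\le\mathrm{osc}_\lambda(u)+\mathrm{osc}_\lambda(v)$, so

$$\sum_u\min\{1,o_u^2\}\le2\sum_uw_u+2Nw_v\le20d. \tag{2}$$

If $o_u\le1$, then for all $x\in Y$,

$$|\rho_u(x)/\rho_v(x)-1|\le e^{o_u}-1\le2o_u. \tag{3}$$

A unit that fails to be calm somewhere on $Y$ therefore has $o_u>\tau/2$. By (2) there are at most $80d/\tau^2=K$ such units, and the round does not stop early.

*Progress.* Draw one more uniform point $x\in Y$. Among the $8K+1$ draws, at most $K$ can be the only draw at which some unit fails to be calm. By exchangeability, with probability at least $7/8$ all units outside $U$ are calm at $x$.

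In that case the two networks agree at $x$ by Lemma 3.1(i), and $\|g\|_\infty\le\tau$. Together with (3), this gives $g_u^2\le4\min\{1,o_u^2\}$, so $\|g\|_2^2\le80d$. By Lemma 3.2(ii), $x$ is then rejected with probability at most $1/8$.

The expected rejected fraction of $Y$ is thus at most $1/4$, and it exceeds $1/2$ with probability at most $1/2$. Including the choice of $v$ gives the bound $3/8$. □

### 3.3 Evaluation at the Effective Depth

**Theorem 3.4** (Instability governs the cost). *There is a randomized algorithm that, given any $f$, $X$ and $\delta$, with probability at least $1-\delta$ returns all the values $f(x_i)$ exactly within*

$$\tilde O\Big(L\,\mathrm{MM}(d,d,d)+\big(1+\Phi(f,X)/d\big)\,\mathrm{MM}^*(d,B)\Big)$$

*operations.*

*Proof.* If $L\le9$, evaluate layer by layer. Otherwise $N>8d$. Run up to $32\Lambda$ rounds, each on the points not yet accepted, and return if no point remains. If some remain, write $f=f_2\circ\sigma\circ f_1$, where $f_1$ consists of the first $\lfloor L/2\rfloor$ layers. Recursively evaluate $f_1$ on $X$, and then $f_2$ on $\sigma(f_1(X))$. All calls use the original $\Lambda$.

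*Failure probability.* Consider a call of depth at least $10$ and instability at most $d$. At most $2\Lambda$ halvings empty its batch. By Lemma 3.3 and a Chernoff bound, it splits with probability at most

$$\Pr[\mathrm{Bin}(32\Lambda,3/8)<2\Lambda]\le e^{-4\Lambda}.$$

There are at most $L$ calls. So the probability of any such split, or of any false acceptance, is at most $L(1+32\Lambda B)e^{-4\Lambda}\le\delta$. Assume that neither occurs. Then every call receives the true activations and returns the true outputs.

*Cost.* The calls at one level of the recursion involve disjoint sets of hidden units of $f$. Any vector $\lambda$ can be used in all of them, so their instabilities sum to at most $\Phi=\Phi(f,X)$. At most $\Phi/d$ of them split. There are $O(\Lambda)$ levels, hence $O(1+\Lambda\Phi/d)$ calls, and their depths sum to $O(\Lambda L)$. Summing the cost in Lemma 3.3 over the calls proves the bound. □

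**Remark 3.5** (Gradients). On a successful run, every rectifier acts as multiplication by its true pattern bit. The operations leading to the outputs thus form a circuit, in the weights and biases, for the network with its masks fixed. By Baur & Strassen (1983), the gradient of any given linear combination of the outputs costs a constant factor more. Full-batch backpropagation therefore obeys the same bound, given the derivatives of the loss at the outputs.

## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI model. The proofs have not been independently checked.

## REPRODUCIBILITY STATEMENT

The paper has no experimental component. The main theorems use standard probabilistic facts, the arc-cosine formula quoted in Lemma A.2, and Fact B.1.

## REFERENCES

Anonymous. The complexity of batched ReLU network evaluation. Submitted to ICLR 2027, 2026.

W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22, 1983.

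S. Buchanan, D. Gilboa, and J. Wright. Deep networks and the multiple manifold problem. In *ICLR*, 2021.

P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

Y. Cho and L. K. Saul. Kernel methods for deep learning. In *NIPS*, 2009.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

R. Freivalds. Probabilistic machines can use less running time. In *IFIP Congress*, 1977.

S. Hayou, A. Doucet, and J. Rousseau. On the impact of the activation function on deep neural networks training. In *ICML*, 2019.

C. Jakub and M. Nica. Depth degeneracy in neural networks: Vanishing angles in fully connected ReLU networks on initialization. *JMLR*, 25, 2024.

M. B. Li and M. Nica. Differential equation scaling limits of shaped and unshaped neural networks. *TMLR*, 2024.

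G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23(2), 1983.

S. Matzberger and J. Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.

B. Saha, Y. Xu, C. Ye, and H. Yu. On the computational hardness of transformers. arXiv:2603.11332, 2026.

A. Schönhage. Partial and total matrix multiplication. *SIAM Journal on Computing*, 10(3), 1981.

T. Serra, A. Kumar, and S. Ramalingam. Lossless compression of deep neural networks. arXiv:2001.00218, 2020.

T. Serra, X. Yu, A. Kumar, and S. Ramalingam. Scaling up exact neural network compression by ReLU stability. arXiv:2102.07804, 2021.

*Transformers are hard for machines, not only for circuits.* arXiv:2612.33089, 2026.

Y. Zhong, R. Wang, and S.-C. Khoo. Expediting neural network verification via network reduction. arXiv:2308.03330, 2023.

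## A THE AVERAGE CASE

**Theorem A.1** (Instability of a Gaussian network). *Let $f$ be a Gaussian network and $X$ a fixed admissible batch. Suppose that $\Lambda\le d^{1/6}$ and that $d$ exceeds a constant depending on $\Gamma$. Then $\Phi(f,X)=O(d\Lambda^{41})$ with probability at least $1-\delta$.*

These hypotheses are in force throughout this appendix. Positive constants $c,C$ depend only on $\Gamma$ and may change between lines. Since $\Lambda\ge\ln d$, we may assume that $\Lambda$ exceeds any such constant. Put $\eta=\sqrt{\Lambda/d}$, and note that $\eta^3=o(1/d)$.

We use twice the following identity, which is checked by cases on the signs:

$$(\sigma(a)-\sigma(a'))^2+(\sigma(-a)-\sigma(-a'))^2=(a-a')^2-2\sigma(-aa'). \tag{4}$$

The *gap* between two nonzero vectors is the Euclidean distance between their normalizations.

### A.1 One Layer

**Lemma A.2** (One-layer drift). *Let $(a_j,a'_j)_{j\le d}$ be independent jointly normal pairs with standard marginals and $\mathbb E(a_j-a'_j)^2=\theta^2$, where $0\le\theta\le2$. Put*

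$$A=\sqrt{2/d}\,\sigma(a),\quad A'=\sqrt{2/d}\,\sigma(a'),\quad P=\|A\|^2,\quad P'=\|A'\|^2.$$

*There is an event $\mathcal G$ of probability at least $1-e^{-10\Lambda}$ such that, conditionally on $\mathcal G$:*

*(i) $|\ln P|\le C\eta$ and $|\mathbb E\ln P|\le C/d$, and likewise for $P'$;*

*(ii) $\zeta=\ln(P/P')$ has a symmetric law, and $|\zeta|\le C\eta\theta$;*

*(iii) the gap between $A$ and $A'$ is $\theta e^\xi$, where $|\xi-\mathbb E\xi|\le C\eta$ and $\mathbb E\xi\le-c\theta-c/d$.*

*Proof.* Let $\theta>0$, and put $V=\|A-A'\|^2/\theta^2$ and $Z=(P-P')/\theta$. Each of $P,P',V,Z$ is an average of $d$ independent variables whose subexponential norms are bounded uniformly in $\theta$. This follows from

$$|\sigma(a_j)-\sigma(a_j')|\le|a_j-a_j'|,\qquad |\sigma(a_j)^2-\sigma(a_j')^2|\le|a_j-a_j'|(|a_j|+|a_j'|).$$

Their means are $1,1,\mu,0$, for a number $\mu$ that we compute next.

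Write $\theta=2\sin(\alpha/2)$ with $\alpha\in(0,\pi]$. The arc-cosine formula (Cho & Saul, 2009) gives $\mathbb E[\sigma(a_j)\sigma(-a_j')]=(\sin\alpha-\alpha\cos\alpha)/(2\pi)$. By (4),

$$\mu=1-\frac{2(\sin\alpha-\alpha\cos\alpha)}{\pi\theta^2}\le1-c\theta.$$

Also $\mu\ge1/2$, because $2\sigma(-aa')\le(a-a')^2/2$.

Let $\mathcal G$ be the event that all four averages are within $C\eta$ of their means. Bernstein's inequality gives its probability. By Cauchy–Schwarz, conditioning on $\mathcal G$ changes their first and second moments by $O(e^{-5\Lambda})=o(1/d)$. Part (i) follows from $\ln P=P-1+O((P-1)^2)$. Part (ii) follows from $|\zeta|\le2\theta|Z|$ and the invariance of $\mathcal G$ under exchanging $a$ and $a'$.

The squared gap is $(\|A-A'\|^2-(\sqrt P-\sqrt{P'})^2)/\sqrt{PP'}$. Hence

$$2\xi=\ln\Big(V-\frac{Z^2}{(\sqrt P+\sqrt{P'})^2}\Big)-\frac{\ln P+\ln P'}2.$$

On $\mathcal G$ this is within $C\eta$ of $\ln\mu$, which gives the first claim of (iii). Expand it to second order, with error $O(\eta^3)$, and take expectations. One summand of $P$ has variance $5$. Writing $v_V$ and $v_Z$ for the variances of one summand of $V$ and of $Z$, we get, uniformly in $\theta$,

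$$2\,\mathbb E\xi=\ln\mu+\frac1d\Big(\frac52-\frac{v_V}{2\mu^2}-\frac{v_Z}{4\mu}\Big)+o(1/d). \tag{5}$$

Represent a pair as $\sqrt{1-\theta^2/4}\,g\pm\theta g'/2$, with $g,g'$ independent standard normals. As $\theta\to0$, the summands of $V$ and $Z$ tend to $2\cdot\mathbb 1(g>0)g'^2$ and $4\sigma(g)g'$. Dominated convergence gives $v_V\to5$ and $v_Z\to8$, so the bracket in (5) tends to $-2$.

The bracket is therefore at most $-1$ when $\theta$ is below some absolute constant. Above that constant it is at most $5/2$, and $\ln\mu\le-c\theta$ dominates for large $d$. This proves (iii).

If $\theta=0$, then $A=A'$. Define $\mathcal G$ using $P$ alone and set $\xi=-c/d$. □

### A.2 Two Inputs Through All Layers

The next lemma turns the drift into a bound that does not depend on the initial gap.

**Lemma A.3** (Damping). *Let $1\le m\le e^\Lambda$ and $F\ge0$. Suppose that $\theta_0,\dots,\theta_m\in[0,2]$ satisfy*

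$$\theta_{j+1}^2\le\theta_j^2e^{2(n_j-c\theta_j)}+F^3,$$

*and that every sum of consecutive $n_j$ lies in $[-1,1]$. Then $\theta_m\le C(F+\Lambda/m)$.*

*Proof.* We may assume $F\le1$. Put $\kappa=C_0(F+\Lambda/m)$ for a large constant $C_0$. If $\theta_j\ge\kappa$, the ratio of $F^3$ to the first term is at most $e^{2+4c}\kappa/C_0^3\le c\kappa$. Thus

$$\theta_{j+1}\le\theta_je^{n_j-c\kappa/2}.$$

If $\theta_j\ge\kappa$ for all $j<m$, then $\theta_m\le2e^{1-cC_0\Lambda/2}\le2e/m$. Otherwise take the last $j<m$ with $\theta_j<\kappa$. Then $\theta_{j+1}\le3\kappa$, and the remaining steps multiply this by at most $e$. □

Put $\psi_1(x)=(\sqrt{2/d_0}\,x,\ s)$ and $\psi_{\ell+1}(x)=(\sqrt{2/d}\,z_\ell(x),\ s)$. The pre-activations of layer $\ell$ are inner products of $\psi_\ell(x)$ with fresh independent standard normal vectors. For two inputs $x,x'$, let $\theta_\ell$ be the gap between $\psi_\ell(x)$ and $\psi_\ell(x')$, and put

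$$q_\ell=\|\psi_\ell(x)\|^2,\qquad q'_\ell=\|\psi_\ell(x')\|^2,\qquad r_\ell=\ln(q_\ell/q'_\ell).$$

**Proposition A.4** (Collapse at every layer). *Let $x,x'$ belong to an admissible batch. With probability at least $1-e^{-5\Lambda}$, for all $\ell\le L$ we have $q_\ell,q_\ell'>0$ and*

$$\theta_\ell\le\Lambda^{20}/\ell,\qquad |r_\ell-r_L|\le\Lambda^{20}/\sqrt\ell.$$

*Proof. The recursion.* Given the earlier layers, the pair $h_\ell(x)/\sqrt{q_\ell}$, $h_\ell(x')/\sqrt{q_\ell'}$ is as in Lemma A.2, with $\theta=\theta_\ell$. We analyze the process in which each step is drawn conditionally on its own event $\mathcal G$. It can be coupled to agree with the true process except with probability $Le^{-10\Lambda}$.

Put $p_\ell=q_\ell P_\ell$ and $p'_\ell=q'_\ell P'_\ell$. Then

$$q_{\ell+1}=p_\ell+s^2,\qquad q'_{\ell+1}=p'_\ell+s^2,\qquad \ln(p_\ell/p'_\ell)=r_\ell+\zeta_\ell.$$

The normalization of $\psi_{\ell+1}(x)$ is $(\cos\phi\cdot A/\|A\|,\ \sin\phi)$, where $\tan\phi=s/\sqrt{p_\ell}$. Therefore

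$$\theta_{\ell+1}^2=\cos\phi\cos\phi'\,\theta_\ell^2e^{2\xi_\ell}+2-2\cos(\phi-\phi').$$

Use $|\phi-\phi'|\le s|p_\ell^{-1/2}-p_\ell'^{-1/2}|$ and the mean value theorem for $t\mapsto e^{-t/2}$. This gives

$$\theta_{\ell+1}^2\le\theta_\ell^2e^{2\xi_\ell}+\frac{s^2(r_\ell+\zeta_\ell)^2}{4\min(p_\ell,p'_\ell)}. \tag{6}$$

*Fluctuations.* Center each of $\xi_\ell$, $\ln P_\ell$ and $\ln P'_\ell$ by its conditional mean given the earlier layers. The results are martingale differences bounded by $C\eta$. For any such sequence, Azuma's inequality and a union bound show that, except with probability $2L^2e^{-10\Lambda}$,

$$\text{for all } m,\text{ every sum of } m \text{ consecutive terms has magnitude at most } C\Lambda\sqrt{m/d}. \tag{7}$$

Assume (7) for these three sequences. Put

$$\ell_0=\lfloor d/\Lambda^5\rfloor,\qquad \ell_1=d\Lambda^3,\qquad t_\ell=\min(\ell,\ell_0).$$

For $m\le\ell_0$, the bound in (7) is at most $C\Lambda^{-3/2}$. For $\ell\le\ell_1$, we have $1/t_\ell\le2\Lambda^8/\ell$.

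For $\ell\ge2$, the *window* of $\ell$ consists of the $\lfloor t_\ell/2\rfloor$ steps that end at $\ell$. Each of its indices $j$ has $t_j\ge t_\ell/2$. We apply Lemma A.3 on windows, with $n_j$ the centered $\xi_j$.

*The case $s=0$.* Lemma A.3 with $F=0$ gives $\theta_\ell\le C\Lambda/t_\ell$. For $\ell\ge\ell_1$, Lemma A.2(iii) and (7) give

$$\theta_\ell\le2\exp\big(-c(\ell-1)/d+C\Lambda\sqrt{\ell/d}\big)\le e^{-\Lambda^2}.$$

These bounds prove the claim on $\theta_\ell$, and they show that $\sum_\ell\theta_\ell\le C\Lambda^{10}$.

Here $r_{\ell+1}=r_\ell+\zeta_\ell$, so $|r_\ell-r_L|\le C\eta\sum_{j\ge\ell}\theta_j$. For $\ell\le\ell_1$ this is at most $C\eta\Lambda^{10}\le C\Lambda^{12}/\sqrt\ell$. For larger $\ell$ it is at most $Le^{-\Lambda^2}\le1/L$.

*The case $s>0$: norms.* Dividing the inputs and biases by $s$, we may assume $s=1$. Then $1\le q_1\le1+2\Gamma$, and

$$q_\ell=q_1\prod_{j<\ell}P_j+\sum_{k=2}^{\ell}\ \prod_{k\le j<\ell}P_j.$$

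By (7) and Lemma A.2(i), any product of at most $\ell_0$ consecutive $P_j$ is within $1/\Lambda$ of $1$. Consequently

$$q_\ell\ge t_\ell/2\quad\text{for all }\ell,\qquad q_\ell\le\bar q_\ell:=(1+1/\Lambda)(\ell+2\Gamma)\quad\text{for }\ell\le\ell_0.$$

The same holds for $q'_\ell$. In particular $\min(p_\ell,p'_\ell)\ge t_\ell/4$.

Define the deterministic weights $w_\ell=\prod_{j=2}^{t_\ell}(1-1/\bar q_j)^{-1}$. Then $\ln w_\ell=(\ln t_\ell)/(1+1/\Lambda)+O(1)$. Since $\ln t_\ell\le\Lambda$, we have $ct_\ell\le w_\ell\le Ct_\ell$.

The mean value theorem for $t\mapsto\ln(1+e^t)$ gives

$$|r_{\ell+1}|\le\Big(1-\frac1{\max(q_{\ell+1},q'_{\ell+1})}\Big)|r_\ell+\zeta_\ell|.$$

Hence $Y_\ell=w_\ell|r_\ell|$ satisfies $Y_{\ell+1}\le w_\ell|r_\ell+\zeta_\ell|$ for every $\ell$.

*The case $s>0$: layers up to $\ell_1$.* With $\mathrm{sgn}(0)=1$, put

$$\nu_\ell=\mathrm{sgn}(r_\ell)\,w_\ell\,\zeta_\ell\,\mathbb 1(\theta_\ell\le\Lambda^6/t_\ell).$$

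By Lemma A.2(ii), the variables $\nu_\ell/\Lambda^6$ are martingale differences bounded by $C\eta$. Assume (7) for this fourth sequence as well.

We show by induction that $\theta_\ell\le\Lambda^6/t_\ell$ for $\ell\le\min(\ell_1,L)$. This is trivial for $\ell=1$. Suppose it holds at all $j<\ell$. Distinguishing whether $|r_j|\ge|\zeta_j|$, we obtain for these $j$

$$Y_{j+1}\le w_j|r_j+\zeta_j|\le\max\{Y_j+\nu_j,\ 2|\nu_j|\}.$$

Unrolling bounds the right side by $Y_1+2\max_k|\nu_k|$ plus a sum of at most $\ell_1$ consecutive $\nu_k$. Since $Y_1\le C$, (7) yields

$$Y_{j+1}\le w_j|r_j+\zeta_j|\le C\Lambda^7\sqrt{\ell_1/d}=C\Lambda^{17/2}. \tag{8}$$

On the window of $\ell$, the last term of (6) is therefore at most $C\Lambda^{17}/t_\ell^3$. Lemma A.3 gives $\theta_\ell\le C\Lambda^{17/3}/t_\ell\le\Lambda^6/t_\ell$, which closes the induction. Together with (8), this bounds both $\theta_\ell$ and $|r_\ell|$ by $\Lambda^{17}/\ell$ for $\ell\le\min(\ell_1,L)$.

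*The case $s>0$: later layers.* Return to the true process, and let $D_\ell=\|\psi_\ell(x)-\psi_\ell(x')\|$. Condition on the earlier layers, and on each unit's pair of pre-activations in layer $\ell$ up to a common sign. By (4), the conditional mean of $D_{\ell+1}^2$ is at most $\|h_\ell(x)-h_\ell(x')\|^2/d$. Given only the earlier layers, this quantity has the law of $D_\ell^2\chi_d^2/d$.

Jensen's inequality and the estimate $\mathbb E\chi_d\le(1-c/d)\sqrt d$ now give $\mathbb ED_{\ell+1}\le(1-c/d)\mathbb ED_\ell$. Since $D_1\le C$, Markov's inequality shows that $D_\ell\le e^{-\Lambda^2}$ for all $\ell_1\le\ell\le L$, except with probability $CLe^{\Lambda^2-c\Lambda^3}$. Both vectors have norm at least $1$, so $\theta_\ell\le2D_\ell$ and $|r_\ell|\le2D_\ell$.

Thus $\theta_\ell,|r_\ell|\le\Lambda^{17}/\ell$ for all $\ell\le L$, which implies the claim. In both cases the excluded events have total probability at most $e^{-5\Lambda}$. □

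### A.3 Few Unstable Units and the Speedup

*Proof of Theorem A.1.* Apply Proposition A.4 to each pair $(x_i,x_1)$, and take $\lambda_i=\|\psi_L(x_i)\|$. For a unit $u$ in layer $\ell$, put $a_{ui}=h_u(x_i)/\|\psi_\ell(x_i)\|$.

Given the earlier layers, $a_{ui}-a_{u1}$ is centered normal, with standard deviation equal to the gap of that pair. Except with probability $Be^{-5\Lambda}+2NBe^{-8\Lambda}$, the conclusions of the proposition hold for all the pairs and

$$|a_{ui}-a_{u1}|\le\varepsilon_\ell:=4\Lambda^{41/2}/\ell\qquad\text{for all }u,i.$$

With $r$ referring to the pair $(x_i,x_1)$,

$$\frac{h_u(x_i)/\lambda_i}{h_u(x_1)/\lambda_1}=\frac{a_{ui}}{a_{u1}}\,e^{(r_\ell-r_L)/2}.$$

If $|a_{u1}|\ge2\varepsilon_\ell$, it follows that $\mathrm{osc}_\lambda(u)\le4\varepsilon_\ell/|a_{u1}|+\Lambda^{20}/\sqrt\ell$. Hence, for every unit,

$$\min\{1,\mathrm{osc}_\lambda(u)^2\}\le32\min\{1,\varepsilon_\ell^2/a_{u1}^2\}+2\Lambda^{40}/\ell, \tag{9}$$

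since the right side exceeds $1$ when $|a_{u1}|<2\varepsilon_\ell$.

The second terms in (9) sum to $O(d\Lambda^{41})$. For the first terms, the $a_{u1}$ are independent standard normals, because their conditional law given the earlier layers is always the same. (If $\psi_\ell(x_1)=0$, define them by fresh draws.) Moreover,

$$\mathbb E\min\{1,\varepsilon^2/a_{u1}^2\}\le\frac1{\sqrt{2\pi}}\int_{\mathbb R}\min\{1,\varepsilon^2/a^2\}\,da\le2\varepsilon.$$

The sum of the first terms thus has mean $O(d\sum_\ell\varepsilon_\ell)=O(d\Lambda^{22})$. By a Chernoff bound, it is $O(d\Lambda^{22})$ except with probability $e^{-5\Lambda}$. The failure probabilities sum to at most $\delta$. □

**Corollary A.5** (Scattered batches amortize). *Under the hypotheses of Theorem A.1, with probability at least $1-2\delta$ the batch is evaluated exactly in*

$$\tilde O\big(L\,\mathrm{MM}(d,d,d)+\mathrm{MM}^*(d,B)\big)$$

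*operations. With schoolbook multiplication this is $\tilde O(Ld^3+Bd^2)$.*

*Proof.* Combine Theorems 3.4 and A.1 with Lemma 2.1. □

## B LOWER BOUNDS

### B.1 Independent Products Are Necessary

The *rank* of a trilinear form is the least number of products of three linear forms, one in each group of variables, that sum to it. Its *border rank* is the least $r$ for which it is a limit of forms of rank at most $r$. A bilinear map is identified with a trilinear form in the usual way.

**Fact B.1** (Asymptotic sum inequality; Schönhage, 1981; Lotti & Romani, 1983; see also Bürgisser et al., 1997). *Let $n\ge2$. The direct sum of $m$ products of an $n\times n$ matrix by an $n\times b$ matrix has border rank at least $m\,n^{\omega(\log_nb)}$. The function $\omega(\cdot)$ is continuous.*

We also need a form of the classical truncation arguments behind Baur & Strassen (1983). We prove it because our substitution may land where the algorithm would divide by zero.

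**Lemma B.2** (From programs to border rank). *Suppose a straight-line program with $t$ operations, divisions allowed, computes a polynomial map $F$. Let $G$ arise from $F$ by an affine substitution of the inputs and a linear map of the outputs. If $G$ is a trilinear form or a bilinear map, then its border rank is at most $12t$.*

*Proof.* Let $w_0$ be the constant part of the substitution. Replace it by a point $w$ at which no divisor in the program vanishes. Such points are dense. Expand each computed quantity $g$ as a power series in the new variables. For $I\subseteq\{1,2,3\}$, let $g_I$ be the part of degree one in each group in $I$ and degree zero in the others. For inputs and constants, $g_I=0$ when $|I|\ge2$.

Suppose $g$ is computed from $g'$ and $g''$. By the chain rule, $g_{12}$ is a linear combination of $g'_{12}$, $g''_{12}$ and the four products $p_1q_2$ with $p,q\in\{g',g''\}$. So all the $g_{12}$ lie in the span of $4t$ products of two linear forms. The same holds for the $g_{13}$ and the $g_{23}$.

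Likewise, $g_{123}$ is a linear combination of $g'_{123}$, $g''_{123}$ and terms

$$p_{12}q_3,\qquad p_{13}q_2,\qquad p_{23}q_1,\qquad p_1q_2r_3,\qquad\text{with } p,q,r\in\{g',g''\}.$$

Every linear combination of the $g_{123}$ is therefore a sum of the $12t$ products above, each multiplied by a linear form in the remaining group.

Hence the trilinear part of a scalar output has rank at most $12t$, and the bilinear part of a vector output has rank at most $4t$. Since $F$ is polynomial, these parts depend continuously on $w$. Let $w\to w_0$. □

**Theorem B.3** (The average-case exponent). *Fix $\gamma,\beta>0$, and let $L=\lceil d^\gamma\rceil$, $B=\lceil d^\beta\rceil$ and $d_0=d_L=d$. Let $f$ be Gaussian. Let $X$ be an independent random batch that has a density and is almost surely admissible. With $E$ as in (1):*

*(i) $f$ is evaluated exactly on $X$ in $d^{E+o(1)}$ operations with probability $1-o(1)$;*

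*(ii) every algorithm that does so within $t$ operations with probability at least $1/2$ has $t\ge d^{E-o(1)}$.*

*Proof.* For (i), multiply layer by layer if $\beta\le1$. Otherwise use Corollary A.5 with $\delta=1/d$, and Lemma 2.1. We prove (ii).

*Typical patterns.* With probability $1-o(1)$, the patterns of the batch have two properties:

(a) every input has at least $d/3$ active units in every hidden layer;

(b) there is a run of $L/(\log d)^{O(1)}$ consecutive hidden layers, each with at least $d/4$ units active on the whole batch.

For (a), the number of active units is $\mathrm{Bin}(d,1/2)$ given the earlier layers, as long as $\psi_\ell\ne0$. So (a) fails with probability at most $BLe^{-d/18}$.

For (b), each unit whose activity varies over the batch contributes $1$ to $\Phi$. At most $12\Phi/d$ layers contain more than $d/12$ such units, and this number is $(\log d)^{O(1)}$ by Theorem A.1. By (a), each remaining layer has at least $d/4$ units active on the whole batch. Take the longest run of remaining layers.

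*One execution path.* Fix the algorithm's random choices so that it still succeeds with probability at least $1/2$. There are finitely many execution paths of length at most $t$, and finitely many lists of patterns. The instance has a density in its weights, its inputs and, if $s>0$, its biases. So some set of instances of positive Lebesgue measure shares one successful path and one list of patterns satisfying (a) and (b).

Let $F$ be the polynomial map obtained by replacing the rectifiers with these masks. The path computes rational functions that agree with $F$ on a set of positive measure, hence identically. It is a straight-line program for $F$ of length at most $t$.

*A linear network inside $F$.* Put $n=\lfloor d/12\rfloor$. Take layers $a,\dots,a+3m$ in the run, with $m\ge L/(\log d)^{O(1)}$. In each, select $3n$ units active on the whole batch. Set all biases to zero, and restrict $W_{a+1},\dots,W_{a+3m}$ to the selected rows and columns by setting their other entries to zero. This leaves $3n\times3n$ matrices $V_1,\dots,V_{3m}$. The $i$-th output of $F$ becomes

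$$Q_iV_{3m}\cdots V_1J_ix_i,$$

where $J_i\in\mathbb R^{3n\times d}$ and $Q_i\in\mathbb R^{d\times3n}$ depend on the other weights and on the masks of input $i$.

For each $i$, property (a) lets us choose the other weights as partial permutation matrices that route $3n$ disjoint paths through active units. Then $J_i$ and $Q_i$ have rank $3n$. So the product of suitable minors is a nonzero polynomial in those weights, and a generic choice gives full rank for all $i$ at once. Fix such a choice.

Now substitute $x_i=J_i^+y_i$, with $J_i^+$ a right inverse of $J_i$, and apply a left inverse of $Q_i$ to the $i$-th output. We obtain $(V_{3m}\cdots V_1y_i)_{i\le B}$, with all the $V_j$ and $y_i$ free.

*One large product.* Set $V_2,\dots,V_{3m}$ to the identity. What remains is the product of a $3n\times3n$ matrix by a $3n\times B$ matrix. Lemma B.2 and Fact B.1 give $t\ge d^{\omega(\beta)-o(1)}$.

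*Many small products.* Put $b=\min(B,n)$. Use $n+2b$ of the $3n$ coordinates as registers $(e,g,c)\in\mathbb R^b\times\mathbb R^n\times\mathbb R^b$. Take variable matrices $A_j$, $A'_j$, $A''_j$ of shapes $n\times b$, $n\times n$, $b\times n$. Let $V_{3j-2}$, $V_{3j-1}$ and $V_{3j}$ send $(e,g,c)$ to

$$(e,\ A_je,\ c),\qquad(e,\ A'_jg,\ c),\qquad(e,\ 0,\ c+A''_jg),$$

respectively. Their entries are affine in the variables.

For $i\le b$, let $y_i$ hold the $i$-th basis vector in its first register and zero elsewhere, and set the other $y_i$ to zero. Read the $i$-th coordinate of the last register of output $i$, and sum over $i\le b$. The result is

$$\sum_{j=1}^m\mathrm{tr}(A''_jA'_jA_j),$$

the form of $m$ independent matrix products. Lemma B.2 and Fact B.1 give

$$12t\ge m\,n^{\omega(\log_nb)}=d^{\gamma+\omega(\min(\beta,1))-o(1)}.\qquad\square$$

The proof also applies when every mask is the identity. A linear network attains $E$ by multiplying either layer by layer or weights first, so $E$ is its exponent as well.

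### B.2 Sign Changes Alone Do Not Govern the Cost

The *orthogonal vectors* problem asks whether two lists of Boolean vectors contain an orthogonal pair, one vector from each list.

**Proposition B.4** (One region can be hard). *Given lists of $M$ and $B$ vectors in dimension $k\le d/2-1$, one can construct a network of width $d$ and depth $L=O(1+M/d)$ in $O(Ld^2)$ operations. Its outputs on the second list decide orthogonal vectors. If there is no orthogonal pair, all points of that list have the same pattern.*

*Proof.* In each hidden layer, use $k$ units to carry $x+\mathbf 1$. Use up to $\lfloor d/2\rfloor$ test units with pre-activations $1/2-\langle a,x\rangle$, so that each vector $a$ of the first list is tested once. Let one more unit hold $1$ plus the outputs of all earlier test units. Give any spare unit the constant pre-activation $-1$.

The network outputs $1$ plus the outputs of all test units. This exceeds $1$ exactly when $x$ is orthogonal to some $a$. If that never happens, every test unit is inactive on the whole batch, and the activity of the other units is always constant. □

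Suppose an evaluator is correct on all instances and takes $t$ operations whenever the batch lies in one region. Run it on this network for $t$ steps, and report an orthogonal pair if it does not halt or if some output exceeds $1$. This decides the problem in $O(t+Ld^2)$ operations.

Assume that orthogonal vectors needs $(MB)^{1-o(1)}$ randomized operations in our model. Then $t\ge(BLd)^{1-o(1)}$ for $L=d^\gamma$ and $B=d^\beta$ with $\beta>1$. At $L=d$ and $B=d^2$, a worst-case batch in one region thus costs $d^{4-o(1)}$, while a scattered batch in $B$ regions of a Gaussian network costs $d^{\omega+1+o(1)}$.
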